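# Barren plateaus for local costs with one shared angle per layer on a qubit chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlating the parameters of a quantum circuit lowers its expressibility and has been proposed as a way to keep gradients large. We study the hardware efficient ansatz on an open chain of $n$ qubits in which each of $D$ layers applies the same random Pauli rotation to every qubit, followed by a controlled-$Z$ ladder. For a traceless local observable at an end of the chain, and any input state, we prove that the mean square cost and the gradient variance are at most $e^{-\Omega(\min\{D,n\})}$. For separable inputs the same bound holds at every position when $D=O(n)$. It also holds at every depth for positions a fixed fraction of the chain away from its midpoint. The exponential dependence on $D$ is optimal. The proof rests on a sharp second-order strengthening of strong subadditivity for Rényi orders near one, which also yields linear entanglement growth. Finally, for separable inputs and observables far from the ends, we prove exponential decay in one-dimensional brickwork circuits whose 2-design gates are arbitrarily correlated within each layer.

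## I. Introduction

Variational quantum algorithms train a parameterized circuit to minimize a cost function [2]. They are hampered by barren plateaus, on which gradients are exponentially small in the number of qubits [3]. Holmes, Sharma, Cerezo and Coles [1] bounded the gradient variance in terms of the distance of an ansatz from a 2-design. Their bounds suggest making the ansatz less expressive, for instance by correlating its parameters [4].

Ref. [1] tested this idea numerically. Giving all qubits in a layer the same rotation enlarged the gradients, although they still appeared to decay with $n$. The bounds of Ref. [1] were derived for uncorrelated parameters, and their extension to correlated circuits was left open there.

The usual methods do not fill this gap. Finite-depth variance bounds [5, 6] and spectral gap bounds [9] for random circuits use the independence of gates at different sites. Lie algebraic variance formulas [7, 8] assume that the circuit is already a 2-design on its dynamical group. Spatially uniform random dynamics has been studied through the spectral form factor at infinite local dimension [10], and numerically for globally driven atom arrays [11]. The difficulty is that a light cone with about $D^2$ gates contains only $D$ random angles. The second moment therefore does not factorize into local averages.

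Here we prove that these $D$ angles suffice to flatten the landscape. For the qubit-correlated ansatz and the local cost simulated in Ref. [1], the gradient variance is $e^{-\Theta(D)}$ for $D\le n$ and is exponentially small in $n$ thereafter. The gradients are thus superpolynomially small at any superlogarithmic depth, as in uncorrelated random circuits. For separable inputs the upper bound extends into the bulk, and so proves exponential thermalization of an infinite qubit chain under spatially uniform random driving. To our knowledge, no such bound was previously known for this ansatz.

## II. Preliminaries

### A. General framework

We consider the ansatz
$$U=U_D\cdots U_1,\qquad U_l=W\,R_{k_l}(\theta_l)^{\otimes n},\qquad W=\prod_{i=1}^{n-1}\mathrm{CZ}_{i,i+1},\tag{1}$$
where $R_k(\theta)=e^{-i\theta\sigma^k/2}$. The axes $k_l\in\{x,y,z\}$ and angles $\theta_l\in[0,2\pi)$ are independent and uniform, and $\langle\cdot\rangle$ denotes the average over both. We write $\rho_t$ for the state after $t$ layers.

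The cost is $C=\mathrm{Tr}[HU\rho U^\dagger]$. Throughout, $H$ is Hermitian and traceless, satisfies $\|H\|\le1$, and acts on $s$ consecutive qubits. We let $d$ be the number of qubits between its support and the nearer end of the chain.

### B. Gradient magnitudes

The derivative $\partial_lC=\partial C/\partial\theta_l$ has mean zero by periodicity. Only qubits in the light cone of $H$ contribute, so $C$ is a trigonometric polynomial in $\theta_l$ of degree at most $\min\{n,s+2D\}$. Parseval's identity gives
$$\mathrm{Var}\,\partial_lC\le\min\{n,s+2D\}^2\,\langle C^2\rangle .\tag{2}$$

### C. Entropies

Let $\tau$ be the normalized trace. For a subalgebra $\mathcal A$, let $E_{\mathcal A}$ be the $\tau$-preserving conditional expectation and put $\rho_{\mathcal A}=E_{\mathcal A}\rho$. For $0<\eta<1$ define
$$\alpha=1+\eta,\qquad\gamma=\eta\ln2,\qquad F_{\mathcal A}=\tau(\rho_{\mathcal A}^{\alpha}).$$
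When computing $F$ for a state, we scale it so that $\tau(\rho)=1$. If $I$ is a set of qubits with ordinary reduced density matrix $\varrho_I$, then
$$1\le F_I=e^{\gamma|I|}\,\mathrm{Tr}\,\varrho_I^\alpha\le e^{\gamma|I|}.$$

## III. Main Results

### A. Analytic bounds

**Theorem 1.** *There are absolute constants $K,c>0$ with the following property. For the ansatz (1), every input state, and every $H$ on the first $s$ qubits,*
$$\langle C^2\rangle,\ \ \mathrm{Var}\,\partial_lC\ \le\ K^s e^{-c\min\{D,n\}}\qquad(1\le l\le D).\tag{3}$$

**Theorem 2.** *Fix $0<\beta\le1/2$. Suppose that the input is fully separable, and that either $D\le n/\beta$ or $d\le(\tfrac12-\beta)n$. Then (3) holds for $H$ at distance $d$ from the nearer end, with $K,c>0$ depending only on $\beta$.*

Both theorems are proved in Appendix D. Letting $n\to\infty$ in Theorem 2 gives $\langle C^2\rangle\le K^se^{-cD}$ on the infinite chain. By the Borel–Cantelli lemma, the expectation of each traceless local observable then decays exponentially for almost every sequence of pulses.

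*Tightness.* Take the local cost of Ref. [1], with $H=\sigma^z_1\sigma^z_2$ and input $(R_y(\pi/4)|0\rangle)^{\otimes n}$. With probability $3^{-D}$, the first axis is $y$ and all later axes are $z$. In that case $C=\cos^2(\theta_1+\pi/4)$. Hence
$$\tfrac12\,3^{-D}\le\mathrm{Var}\,\partial_1C\le K^2e^{-c\min\{D,n\}}.$$
The lower bound also shows that at sublinear depth the variance is far above its 2-design value. The flatness in this regime is not explained by closeness to a design.

*Correlating layers instead.* Independence between layers is essential. Suppose that each qubit has its own random axis and angle, repeated in every layer, and keep the same cost. With probability $1/9$, qubit 1 has axis $y$ and qubit 2 has axis $z$. Then $\sigma^z_2$ is conserved. Writing $\theta$ for the angle of qubit 1, the cost is $\cos^2(\pi/8)\cos(D\theta+\pi/4)$ plus a trigonometric polynomial of degree at most one. Thus $\mathrm{Var}\,\partial_\theta C\ge D^2/25$ for all $n,D\ge2$.

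*Entanglement growth.* The proof of Theorem 2 uses the following bound, derived in Appendix C.

**Theorem 3.** *There are absolute constants $\alpha>1$ and $K,c>0$ such that, for every input and every $1\le x<n$, the output of (1) satisfies*
$$\langle\mathrm{Tr}\,\varrho_{[1,x]}^\alpha\rangle\le Ke^{-c\min\{D,x,n-x\}}.$$

*Brickwork circuits.* When the two-qubit gates are themselves random, we can allow any correlations within a layer. This includes using a single Haar random gate at every position.

**Theorem 4.** *Consider a depth-$D$ brickwork circuit on a qubit chain. Suppose that its layers are independent and that the marginal distribution of each gate is a unitary 2-design. If the input is fully separable and $d\ge D$, then $\langle C^2\rangle\le K^s(13/14)^D$ for an absolute constant $K$.*

The short proof in Appendix E adapts the purity recursion for independent gates [12].

### B. An entropy inequality

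The entanglement across a cut is changed by just one gate in each layer. We therefore examine the two qubits next to the cut and treat the rest of the region as arbitrary quantum side information.

Let $\mathcal B_0$ be a full matrix algebra of any dimension. Put $\mathcal B_1=\mathcal B_0\otimes M_2$ and $\mathcal B_2=\mathcal B_1\otimes M_2$, and write $F_i=F_{\mathcal B_i}$. For a unit vector $u$, let $\sigma^u=u\cdot\vec\sigma$ and
$$\mathcal A_u=\mathcal B_0\otimes\mathrm{span}\{1,\ \sigma_1^u,\ \sigma_1^v\sigma_2^u:\ v\perp u\}.$$
This is the image of $\mathcal B_1$ under a controlled-$Z$ gate taken along $u$. For orthonormal $u,v$ define
$$G(u,v)=F_0+F_2-F_{\mathcal A_u}-F_{\mathcal A_v},$$
and let $\overline G$ be its average over Haar random rotations of the pair. The argument of Pitrik and Virosztek [13] gives $G\ge0$. We need the next order.

**Theorem 5.** *For every $\varepsilon>0$ there is $\eta_0>0$ such that, for all $0<\eta\le\eta_0$, all $\mathcal B_0$, all positive $\rho\in\mathcal B_2$, and all orthonormal $u,v$,*
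$$G(u,v)+\varepsilon\overline G\ \ge\ \frac\gamma2(F_1-F_0)+\frac{3\gamma}2(F_2-F_1)-\varepsilon\gamma^2F_2.\tag{4}$$

The coefficients $1/2$ and $3/2$ are sharp at order $\gamma^2$. They are attained when both qubits are maximally entangled with $\mathcal B_0$, and also when the first is and the second is maximally mixed.

Appendix B shows that states which nearly saturate $G\ge0$ behave like classical mixtures of these two cases and the uncorrelated, maximally mixed case. This is a rigidity statement for the uncertainty relation with quantum memory [14], in the spirit of the equality conditions for strong subadditivity [15]. Second-order expansions in the Rényi parameter are also used in entropy accumulation [16].

*Outline of the argument.* Suppose that $F_I$ grows like $e^{\gamma\xi|I|}$ and that $I$ has $b$ cuts. Inequality (4) then suggests a change per layer proportional to $\gamma^2[(b\xi)^2/2-b\xi]$, which is negative for $0<b\xi<2$.

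Every state obeys the bound with $\xi=1$. This suffices for one cut and is exactly borderline for two. For product inputs, Theorem 3 lowers $\xi$ by a constant on intervals longer than the light cone, which resolves the borderline case. A comparison argument then drives $\xi$ close to zero on an interval whose length is proportional to the depth. A Hilbert–Schmidt estimate finishes the proof.

## IV. Discussion

Sharing rotations across a chain reduces the number of parameters by a factor of $n$. In the settings covered by Theorems 1 and 2, it nevertheless fails to extend the range of polynomially large gradients beyond logarithmic depth. Local operators become exponentially hard to detect, although the circuit contains no spatial randomness.

Several questions remain open. Theorem 2 does not cover entangled inputs, or observables near the midpoint at superlinear depth. Global costs and higher-dimensional lattices are also outside our results. Finally, Theorem 5 is proved by contradiction along a sequence, so we obtain no numerical value for the rate $c$ in Theorems 1–3.

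## References

[1] Z. Holmes, K. Sharma, M. Cerezo and P. J. Coles, arXiv:2101.02138.

[2] M. Cerezo et al., Nat. Rev. Phys. **3**, 625 (2021).

[3] J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).

[4] T. Volkoff and P. J. Coles, arXiv:2005.12200.

[5] M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles, arXiv:2001.00550.

[6] J. Napp, arXiv:2203.06174.

[7] E. Fontana et al., arXiv:2309.07902.

[8] M. Ragone et al., Nat. Commun. **15**, 7172 (2024).

[9] T. Baer and J. Haah, arXiv:2607.20919.

[10] A. Chan, S. Shivam, D. A. Huse and A. De Luca, arXiv:2109.04475.

[11] H.-Y. Hu et al., arXiv:2508.19075.

[12] A. Nahum, S. Vijay and J. Haah, Phys. Rev. X **8**, 021014 (2018).

[13] J. Pitrik and D. Virosztek, arXiv:1405.7885.

[14] M. Berta, M. Christandl, R. Colbeck, J. M. Renes and R. Renner, Nat. Phys. **6**, 659 (2010).

[15] P. Hayden, R. Jozsa, D. Petz and A. Winter, Commun. Math. Phys. **246**, 359 (2004).

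[16] F. Dupuis and O. Fawzi, IEEE Trans. Inf. Theory **65**, 7596 (2019).

[17] E. H. Lieb, Adv. Math. **11**, 267 (1973).

[18] T. Ando, Math. Z. **197**, 403 (1988).

[19] M. Junge, R. Renner, D. Sutter, M. M. Wilde and A. Winter, arXiv:1509.07127.

[20] M. Nussbaum and A. Szkoła, Ann. Statist. **37**, 1040 (2009).

[21] A. Connes, J. Funct. Anal. **16**, 415 (1974).

# Appendices

## Appendix A: Preliminaries

Schatten norms are taken with respect to $\tau$. Relative entropy is denoted by $\mathsf D$, and $A\circ B=(AB+BA)/2$. The notation $\mathcal A\vee X$ means the algebra generated by $\mathcal A$ and $X$.

**Inclusions.** Suppose that $\mathcal S\subset\mathcal T$ and that $E_{\mathcal S}$ acts on $\mathcal T$ as an average over a group of $N$ Pauli conjugations. Then $\rho_{\mathcal T}\le N\rho_{\mathcal S}$. Convexity and operator monotonicity of $x^\eta$ give
$$F_{\mathcal S}\le F_{\mathcal T}\le N^\eta F_{\mathcal S}.\tag{A1}$$

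**Squares.** A *square* $(\mathcal T;\mathcal P,\mathcal Q;\mathcal S)$ consists of algebras $\mathcal P,\mathcal Q\subset\mathcal T$ with $E_{\mathcal P}E_{\mathcal Q}=E_{\mathcal Q}E_{\mathcal P}=E_{\mathcal S}$. Its *slack* is
$$F_{\mathcal T}+F_{\mathcal S}-F_{\mathcal P}-F_{\mathcal Q}\ \ge0.\tag{A2}$$
To see the inequality, we follow Ref. [13]. With $x\ln x$ in place of $x^\alpha$, it is the data processing inequality $\mathsf D(\rho_{\mathcal T}\|\rho_{\mathcal P})\ge\mathsf D(\rho_{\mathcal Q}\|\rho_{\mathcal S})$. Apply this to $\rho+t$, and use that $x^\alpha$ is a positive multiple of
$$\int_0^\infty t^{\alpha-2}\big[(x+t)\ln(x+t)-t\ln t-x(1+\ln t)\big]\,dt .$$

**Results used.** For positive definite matrices, Lieb's inequality [17] states that
$$\tau\big(e^{\ln A-\ln B+\ln C}\big)\le\int_0^\infty\tau\big(A(B+t)^{-1}C(B+t)^{-1}\big)\,dt.$$
For $A,B\ge0$ and $0<\theta<1$, Ando's inequality [18] gives
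$$\|A^\theta-B^\theta\|_{1/\theta}\le\|A-B\|_1^\theta.$$
Finally, for faithful states $\omega,\omega'$ and a channel $\mathcal N$, there is a channel $\mathcal R$ with $\mathcal{RN}\omega'=\omega'$ and
$$\mathsf D(\omega\|\omega')-\mathsf D(\mathcal N\omega\|\mathcal N\omega')\ge-2\ln\mathrm{Fid}(\omega,\mathcal{RN}\omega),$$
where $\mathrm{Fid}$ is the root fidelity [19].

## Appendix B: Proof of Theorem 5

Suppose that the theorem fails for some $\varepsilon$. Take a sequence of counterexamples with $\eta\to0$. By continuity and homogeneity we may assume $\rho>0$ and $F_2=1$. By (A1), the right side of (4) is $O(\gamma^2)$, so
$$G(u,v)=O(\gamma^2),\qquad\overline G=O(\gamma^2).\tag{B1}$$
All asymptotic statements in this appendix refer to this sequence. We put $\omega=\rho^\alpha$, so that $\tau(\omega)=1$.

**Notation.** Write $A\approx B$ when $\|A-B\|_1\to0$. For a positive sequence $\omega'$ of bounded trace, let $\mathcal C(\omega')$ be the algebra of norm-bounded sequences $x$ with $x\omega'\approx\omega'x$. This is an asymptotic centralizer [21]. Write $x\equiv y$ modulo $\omega'$ when $(x-y)\omega'\approx0$. We use three elementary facts.

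- For bounded $x$, the relation $x\omega'\approx0$ is equivalent to $\tau(\omega'x^\dagger x)\to0$. It therefore persists when $\omega'$ is replaced by any positive $\omega''\le O(1)\omega'$.
- The sequences $x\equiv0$ in $\mathcal C(\omega')$ form a two-sided $*$-ideal.
- If $x\equiv y$ are bounded and Hermitian, and $x\in\mathcal C(\omega')$, then $y\in\mathcal C(\omega')$.

### 1. Expansion in the Rényi parameter

Consider $\mathcal S\subset\mathcal T$ among the Pauli algebras between $\mathcal B_0$ and $\mathcal B_2$. Write the spectral decompositions $\rho_{\mathcal T}=\sum\lambda e_\lambda$ and $\rho_{\mathcal S}=\sum\mu f_\mu$. Following Ref. [20], let $\nu$ put mass $\lambda^\alpha\tau(e_\lambda f_\mu)$ at $\ell=\ln(\lambda/\mu)$. Denote its $r$th moment by $m_r(\mathcal T|\mathcal S)$.

Since $\rho_{\mathcal T}\le16\rho_{\mathcal S}$, we have $\int e^\ell d\nu\le16$. Hölder's inequality gives $\int e^{-\ell}d\nu\le1$. Also $F_{\mathcal S}=\int e^{-\eta\ell}d\nu$, so
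$$F_{\mathcal T}-F_{\mathcal S}=\eta m_1-\tfrac12\eta^2m_2+O(\eta^3).\tag{B2}$$

**Lemma 1.** *The slack of a square equals*
$$\eta J+\tfrac12\eta^2\big[m_2(\mathcal T|\mathcal S)-m_2(\mathcal T|\mathcal P)-m_2(\mathcal T|\mathcal Q)\big]+O(\eta^3),$$
*where $J=m_1(\mathcal T|\mathcal P)+m_1(\mathcal T|\mathcal Q)-m_1(\mathcal T|\mathcal S)$. Moreover, $J\ge-O(\eta^2)$.*

*Proof.* The expansion follows from (B2). Put $L=\ln\rho_{\mathcal P}+\ln\rho_{\mathcal Q}-(1-\eta)\ln\rho_{\mathcal S}$. Lieb's inequality and $E_{\mathcal P}E_{\mathcal Q}=E_{\mathcal S}$ give
$$\tau(e^L)\le\int_0^\infty\tau\big(\rho_{\mathcal S}^2(\rho_{\mathcal S}^{1-\eta}+t)^{-2}\big)\,dt=F_{\mathcal S}.$$
Relative entropy between $\rho_{\mathcal T}^\alpha/F_{\mathcal T}$ and $e^L/\tau(e^L)$ is nonnegative. Hence
$$J+\eta m_1(\mathcal T|\mathcal S)\ge F_{\mathcal T}\ln(F_{\mathcal T}/F_{\mathcal S})\ge F_{\mathcal T}-F_{\mathcal S}.$$
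Now use (B2). ∎

**Lemma 2.** *(a) We have $m_1(\mathcal T|\mathcal S)=\mathsf D(\omega_{\mathcal T}\|\omega_{\mathcal S})+o(1)$.*

*(b) Suppose that $\omega_{\mathcal T}\approx k\omega_{\mathcal S}$, where $k\in\mathcal C(\omega_{\mathcal S})$ and $k\equiv k^\dagger$. Suppose also that, modulo $\omega_{\mathcal S}$, the sequence $k$ is annihilated by a fixed polynomial with simple nonnegative roots $\lambda_i$. Let $e_i$ be the corresponding projections. Then, for $r=1,2$,*
$$m_r(\mathcal T|\mathcal S)=\sum_{\lambda_i>0}(\ln\lambda_i)^r\,\tau(e_i\omega_{\mathcal T})+o(1).$$

*Proof.* We have $\omega_{\mathcal A}-\rho_{\mathcal A}^\alpha=E_{\mathcal A}[\rho(\rho^\eta-\rho_{\mathcal A}^\eta)]$. By Cauchy–Schwarz, its trace norm is at most
$$\Big(\int(1-e^{-\eta\ell})^2d\nu\Big)^{1/2}=O(\eta),$$
where $\nu$ belongs to $\mathcal A\subset\mathcal B_2$. Ando's and Hölder's inequalities now show that, for $\mathcal S\subset\mathcal T$ and $0<\theta<1$,
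$$\int e^{-\alpha\theta\ell}d\nu=\tau\big(\rho_{\mathcal T}^{\alpha(1-\theta)}\rho_{\mathcal S}^{\alpha\theta}\big)=\tau\big(\omega_{\mathcal T}^{1-\theta}\omega_{\mathcal S}^\theta\big)+o(1).$$

Two sequences of measures with bounded $\int e^{|\ell|}$ have asymptotically equal moments if their Laplace transforms agree asymptotically on an interval. This follows by passing to weakly convergent subsequences. Comparison with the analogous measure for $(\omega_{\mathcal T},\omega_{\mathcal S})$, with weights $\lambda\tau(e_\lambda f_\mu)$, proves (a).

For (b), round the spectrum of $(k+k^\dagger)/2$ to the nearest root. The result is equivalent to $k$, and its spectral projections $e_i$ lie in $\mathcal C(\omega_{\mathcal S})$. Replace $\omega_{\mathcal S}$ by $\sum e_i\omega_{\mathcal S}e_i\approx\omega_{\mathcal S}$. The Laplace transform becomes $\sum_{\lambda_i>0}\lambda_i^{-\theta}\tau(e_i\omega_{\mathcal T})+o(1)$. ∎

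Call a square *tight* if its slack is $O(\eta^2)$. Lemmas 1 and 2(a) show that a tight square satisfies
$$\mathsf D(\omega_{\mathcal T}\|\omega_{\mathcal P})-\mathsf D(\omega_{\mathcal Q}\|\omega_{\mathcal S})\to0.\tag{B3}$$

### 2. Binary squares

A square is *binary* if $\mathcal P$ and $\mathcal Q$ are the fixed algebras in $\mathcal T$ of conjugation by Pauli strings $P$ and $Q$, respectively. The *score* of the inclusion $\mathcal S\subset\mathcal Q$ is the Hermitian solution $S\in\mathcal Q$ of
$$\omega_{\mathcal Q}=\omega_{\mathcal S}+S\circ\omega_{\mathcal S}.$$
It satisfies $PSP=-S$. Also $\|S\|\le1$, because $0\le\omega_{\mathcal Q}\le2\omega_{\mathcal S}$ and the inverse of $S\mapsto S\circ\omega_{\mathcal S}$ is a positive map. Scores of the other three inclusions are defined in the same way. We call $S$ *sharp* if $\tau(\omega(S^2-S^4))\to0$.

**Lemma 3.** *Let $S$ be a Hermitian contraction with $PSP=-S$, and let $\omega'\ge0$ commute with $P$. Suppose that $\omega'+S\circ\omega'\approx\omega''\ge0$ and $\tau(\omega'(S^2-S^4))\to0$. Then $S\in\mathcal C(\omega')$, $S^3\equiv S$, and $\omega''\approx(1+S)\omega'$.*

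*Proof.* Let $e_+,e_0,e_-$ be the spectral projections of $S$ for $(\frac12,1]$, $[-\frac12,\frac12]$ and $[-1,-\frac12)$. The hypothesis gives $S\equiv e_+-e_-$. It follows that $\tau(e_-\omega'')\to0$, and positivity yields $e_-\omega''\approx0$. On the other hand,
$$e_-\omega''\approx\tfrac12e_-\omega'(2e_++e_0).$$
Thus $e_-\omega'e_+\approx0$ and $e_-\omega'e_0\approx0$. Conjugation by $P$ gives $e_+\omega'e_0\approx0$. All three projections therefore lie in $\mathcal C(\omega')$. ∎

**Lemma 4.** *In a tight binary square, let $S$, $S'$ and $T$ be the scores of $\mathcal S\subset\mathcal Q$, $\mathcal P\subset\mathcal T$ and $\mathcal S\subset\mathcal P$, respectively.*

*(a) We have $S\equiv S'$ modulo $\omega_{\mathcal P}$. If either is sharp, then both are sharp and lie in $\mathcal C(\omega_{\mathcal P})$.*

*(b) If $S$ and $T$ are sharp, then they commute modulo $\omega_{\mathcal S}$, and $\omega_{\mathcal T}\approx(1+S)(1+T)\omega_{\mathcal S}$. Moreover,*
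$$\text{slack}\ge\gamma^2\,\mathrm{Re}\,\tau(\omega S^2T^2)-o(\gamma^2),\qquad F_{\mathcal T}-F_{\mathcal S}=\gamma\,\tau(\omega(S^2+T^2))+o(\gamma).$$

*Proof.* For Hermitian $A$, define
$$f'(A)=2\tau\big(A(\omega_{\mathcal T}-\omega_{\mathcal P})\big)-\tau(\omega_{\mathcal P}A^2)=f'(S')-\tau\big(\omega_{\mathcal P}(A-S')^2\big).$$
Define $f$ likewise from $(\omega_{\mathcal Q},\omega_{\mathcal S})$, so that $f$ is maximized at $S$. Since $S\in\mathcal Q$, we have $f'(S)=f(S)$.

By (B3), there is a recovery channel with $\mathcal R\omega_{\mathcal S}=\omega_{\mathcal P}$ and $\mathcal R\omega_{\mathcal Q}\approx\omega_{\mathcal T}$. The Kadison–Schwarz inequality gives
$$f(S)\ge f(\mathcal R^\dagger S')\ge f'(S')-o(1).$$
Hence $\tau(\omega_{\mathcal P}(S-S')^2)\to0$. In particular, $\omega_{\mathcal T}\approx\omega_{\mathcal P}+S\circ\omega_{\mathcal P}$. Applying Lemma 3 to whichever score is sharp proves the rest of (a).

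For (b), Lemma 3 gives $S,T\in\mathcal C(\omega_{\mathcal S})$ and
$$\omega_{\mathcal T}\approx(1+S)\omega_{\mathcal P}\approx(1+S)(1+T)\omega_{\mathcal S}.$$
The same holds with $S$ and $T$ exchanged, so they commute modulo $\omega_{\mathcal S}$.

Apply Lemma 2(b) to $1+S$, $1+T$, and their product. The value $-1$ of either score has vanishing weight in $\omega_{\mathcal T}$. The three logarithms therefore act as $S^2\ln2$, $T^2\ln2$, and their sum. Lemma 1 and (B2) give the two estimates. ∎

### 3. One qubit

Let $(\mathcal S,\mathcal T)$ be $(\mathcal B_0,\mathcal B_1)$ or $(\mathcal B_1,\mathcal B_2)$. Fix a right-handed orthonormal frame, labeled $x,y,z$. On the added qubit, write
$$\omega_{\mathcal T}=\omega_{\mathcal S}+\sum_a(b_a\circ\omega_{\mathcal S})\,\sigma^a,$$
with Hermitian $b_a\in\mathcal S$. Put $b_u=\sum u_ab_a$. Then $S_u=b_u\sigma^u$ is the score of $\mathcal S\subset\mathcal S\vee\sigma^u$.

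**Lemma 5.** *Suppose that the three squares $(\mathcal T;\mathcal S\vee\sigma^a,\mathcal S\vee\sigma^{a'};\mathcal S)$, with $a\ne a'$, are tight. Then every $b_u$ lies in $\mathcal C(\omega_{\mathcal S})$. There is a projection $p\in\mathcal S$, also in $\mathcal C(\omega_{\mathcal S})$, such that $b_u^2\equiv p$ for every unit vector $u$. Furthermore, $e=(p+S_x+S_y+S_z)/4$ satisfies*
$$e^2\equiv pe\equiv e,\qquad\omega_{\mathcal T}\approx(1-p+4e)\,\omega_{\mathcal S}.$$

*Proof.* By Lemma 4(a), both $S_y$ and $S_z$ are equivalent to the score of $\mathcal S\vee\sigma^x\subset\mathcal T$. Thus
$$(S_y-S_z)\omega_{\mathcal T}\approx0,\tag{B4}$$
and similarly for the cyclic permutations.

Write $\|A\|_\omega^2=\tau(\omega A^\dagger A)$. The three numbers $\|b_a\|_\omega$ agree up to $o(1)$. Let $N$ be one of them. Then
$$N^2+o(1)=\mathrm{Re}\,\tau(\omega S_yS_z)=\mathrm{Re}\,\tau\big(\omega\,\tfrac i2[b_y,b_z]\,b_x\big)\le\tfrac N2\big(\|b_yb_z\|_\omega+\|b_zb_y\|_\omega\big)+o(1).$$
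Each norm in the last bracket is at most $N+o(1)$. Hence $\|b_yb_z\|_\omega^2=N^2+o(1)$. But (B4) also gives
$$\|b_yb_z\|_\omega=\|b_yS_z\|_\omega=\|b_yS_y\|_\omega+o(1)=\tau(\omega b_y^4)^{1/2}+o(1).$$
So $S_y$ is sharp, and likewise $S_x$ and $S_z$. Lemma 3 gives $b_a\in\mathcal C(\omega_{\mathcal S})$ and $b_a^3\equiv b_a$.

Now (B4) reads $(S_y-S_z)(1+S_x+S_y+S_z)\equiv0$. Its Pauli components give
$$b_y^2\equiv b_z^2,\qquad b_yb_z\equiv-b_zb_y,\qquad b_y\equiv ib_zb_x,$$
and the cyclic permutations also hold. Obtain $p$ by rounding $b_x^2$ to a projection. Then $b_u^2\equiv p$, the $S_a$ commute modulo $\omega_{\mathcal S}$, and $S_xS_y\equiv S_z$ cyclically. The claims about $e$ follow. ∎

### 4. Two qubits

The slack $G(u,v)$ is the sum $G_1(u,v)+G_2(u,v)+G_3(u)+G_3(v)$ of the slacks of the following binary squares:
$$\begin{aligned}
G_1(u,v)&:\ (\mathcal B_1;\ \mathcal B_0\vee\sigma_1^u,\ \mathcal B_0\vee\sigma_1^v;\ \mathcal B_0),\\
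G_2(u,v)&:\ (\mathcal B_2;\ \mathcal B_1\vee\sigma_2^u,\ \mathcal B_1\vee\sigma_2^v;\ \mathcal B_1),\\
G_3(u)&:\ (\mathcal B_1\vee\sigma_2^u;\ \mathcal B_1,\ \mathcal A_u;\ \mathcal B_0\vee\sigma_1^u).
\end{aligned}$$
For the last square, $P=\sigma_2^v$ and $Q=\sigma_1^u\sigma_2^v$. If $G(u,v)=O(\gamma^2)$, all four squares are tight by (A2). We call such a pair *good*.

The pair in (B1) is good. By averaging over rotations, we can also choose a frame $\hat x,\hat y,\hat z$ for which six further pairs are good. These are the three coordinate pairs, the pair $((\hat x+\hat y)/\sqrt2,\hat z)$, and its two cyclic permutations.

Write $\omega_i=\omega_{\mathcal B_i}$. Lemma 5 supplies $b_u,p,e$ for the first qubit and $c_u,p',e'$ for the second. Put $w=\tau(\omega p)$ and $w'=\tau(\omega p')$. For every good pair, Lemma 4(b) gives
$$G_1\ge\gamma^2w-o(\gamma^2),\qquad G_2\ge\gamma^2w'-o(\gamma^2),\tag{B5}$$
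$$F_1-F_0=2\gamma w+o(\gamma),\qquad F_2-F_1=2\gamma w'+o(\gamma).\tag{B6}$$

Consider the square $G_3(u)$, with lower scores $S\in\mathcal A_u$ and $T\in\mathcal B_1$. Lemma 4(a), applied to this square and to $G_1(u,v)$, gives
$$S\equiv c_u\sigma_2^u\pmod{\omega_1},\qquad T\equiv b_v\sigma_1^v\pmod{\omega_{\mathcal B_0\vee\sigma_1^u}}.$$
Both scores are sharp, with $S^2\equiv p'$ and $T^2\equiv p$ in the respective senses. Lemma 4(b) yields
$$G_3(u)\ge\gamma^2\,\mathrm{Re}\,\tau(\omega p'p)-o(\gamma^2).\tag{B7}$$

The product formula in Lemma 4(b) also shows that $p$ asymptotically commutes with $\omega_1$ and with $\omega_{\mathcal B_1\vee\sigma_2^u}\approx(1+c_u\sigma_2^u)\omega_1$. Hence $p\in\mathcal C(\omega_1)$, and $p$ commutes with each $c_a$ modulo $\omega_1$. It follows that $p\in\mathcal C(\omega)$.

Put $q=1-p$. We claim that
$$Y:=\mathrm{Re}\,\tau(\omega p'q)\to0.\tag{B8}$$
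Lemma 5 gives $q\omega_1\approx q\omega_0$. Define $\Delta_u=qc_u\omega_1$, which is linear in $u$. For a good direction,
$$\Delta_u\sigma_2^u\approx Sq\omega_0.$$
The score $S$ is odd under $P$ and even under $Q$, so it anticommutes with $\sigma_1^u$. Since $q,\omega_0\in\mathcal B_0$, we obtain $\sigma_1^u\Delta_u\sigma_1^u\approx-\Delta_u$.

Expand $\Delta_a=g_a+\sum_{a'}t_{a'a}\sigma_1^{a'}$ with coefficients in $\mathcal B_0$. The six chosen directions give $g_a\approx0$ and $t_{aa'}+t_{a'a}\approx0$. Therefore
$$q\omega-q\omega_0\approx\sum_a\Delta_a\sigma_2^a$$
is asymptotically odd under the swap $\Sigma$ of the two qubits. Equivalently,
$$q\omega q+\Sigma\,q\omega q\,\Sigma\approx2q\omega_1.$$
Both terms on the left are positive. Taking the trace against $e'^2$ gives
$$\tau(e'^2q\omega q)\le2\,\mathrm{Re}\,\tau(e'^2q\omega_1)+o(1).$$
By Lemma 5, the left side is $Y+o(1)$ and the right side is $Y/2+o(1)$. The left side is nonnegative, so (B8) follows.

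Equations (B5), (B7) and (B8) now give
$$G(u,v)\ge\gamma^2(w+3w')-o(\gamma^2).$$
By (B6), the right side of (4) is $\gamma^2(w+3w'-\varepsilon)+o(\gamma^2)$. This contradicts the choice of the sequence and proves Theorem 5. ∎

## Appendix C: Entropy growth

### 1. Evolution inequalities

We treat intervals with $b=1$ or $b=2$ cuts. For $b=1$, put $I(j)=[1,j]$. For $b=2$, fix an origin $o$ and put $I(j)=(o-j_1,o+j_2]$. Let $\mathbf 1=(1,\dots,1)\in\mathbb Z^b$ and
$$a_t(j)=\langle F_{I(j)}(\rho_t)\rangle.$$
The relations below hold whenever $|I(j)|\ge b$ and $I(j+\mathbf 1)$ lies in the chain.

Consider a layer with rotation $g$, and define $u$ by $\sigma^u=g^\dagger\sigma^zg$. This layer pulls the algebra of $I(j)$ back to the algebra of $I(j-\mathbf 1)$, together with the two-qubit span in the definition of $\mathcal A_u$ at each cut. For $u\perp v$, the two resulting algebras form a square between $I(j-\mathbf1)$ and $I(j+\mathbf1)$. Denote its slack by $G_j(u,v)$.

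If the rotation axis is $x$ or $y$, the angles $\theta$ and $\theta+\pi/2$ give orthogonal $u,v$. Let $h_t(j)\ge0$ be half the expected slack of this pair in the state $\rho_t$, conditioned on $k_{t+1}\ne z$.

If $k_{t+1}=z$, two consecutive ladders cancel. Then $\rho_{t+1}$ differs from $\rho_{t-1}$ only by single-qubit gates. Hence, for $t\ge1$,
$$\tfrac32a_{t+1}(j)-\tfrac12a_{t-1}(j)=\tfrac12\big[a_t(j-\mathbf1)+a_t(j+\mathbf1)\big]-h_t(j).\tag{C1}$$

Conditioned on $k_{t+3}\ne z$, the event $(k_{t+1},k_{t+2},k_{t+3})=(x,z,y)$ has probability $1/18$. On this event the two intervening ladders cancel, and the pair used in $h_{t+2}$ is determined by the rotation $R_yR_zR_x$. In these Euler angles, Haar measure has density $(\pi/2)|\cos\theta_{t+2}|$ relative to the uniform distribution. Therefore
$$h_{t+2}(j)\ge\tfrac1{60}\langle\overline G_j(\rho_t)\rangle.\tag{C2}$$

For $b=2$, label an algebra by its parts at the left and right cuts. Here $0$ denotes neither qubit and $2$ denotes both. Equation (A2) gives
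$$F(u,u)+F(0,2)\le F(0,u)+F(u,2).$$
Thus $G_j$ is at least the sum of two one-cut slacks. The first is at the right cut, with side information $I(j-\mathbf1)$. The second is at the left cut, with the two right qubits added to the side information.

Apply Theorem 5 to each cut, with a rescaled $\varepsilon$, and use (C2). For every $\varepsilon>0$ and all sufficiently small $\eta$,
$$h_t(j)+\varepsilon h_{t+2}(j)\ge\gamma\sum_{r=1}^{2b}c_r\big[a_t(j+f_r)-a_t(j+f_{r-1})\big]-\varepsilon\gamma^2a_t(j).\tag{C3}$$
Here $f_0=-\mathbf1,\dots,f_{2b}=\mathbf1$ increases one coordinate by two unit steps and then, if $b=2$, does the same for the other. The $c_r$ alternate between $1/4$ and $3/4$. In particular, $\sum_rc_r(f_r-f_{r-1})=\mathbf1$.

By (A1), values of $a$ at neighboring times or positions differ by at most a constant factor. Also $h_t(j)=O(a_t(j))$.

### 2. A comparison principle

Let $\mathcal D$ be a finite set of points $(t,j)$, with $0\le t\le T$ and $I(j)$ a possibly empty interval of the chain. Call $(t,j)$ *interior* if $\mathcal D$ contains every $(t',j')$ with $t'\le T$, $|t'-t|\le2$ and $\|j'-j\|_\infty\le1$.

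**Lemma 6.** *Fix $\delta>0$ and let $\eta$ be sufficiently small in terms of $\delta$. Let $\Phi(t,j)$ be smooth, with $|\partial_{j_i}\Phi|\le5$, $|\partial_t\Phi|\le30\gamma$, and second derivatives of absolute value at most $\gamma^2$. Put $\xi=\sum_i\partial_{j_i}\Phi$, and suppose that*
$$2\partial_t\Phi\ge\gamma\big(\xi^2/2-\xi+\delta/4\big).\tag{C4}$$
*If $a\le K_0e^{\gamma\Phi}$ at every noninterior point of $\mathcal D$, then $a_T(j)\le O(K_0|\mathcal D|)\,e^{\gamma\Phi(T,j)}$ for all $(T,j)\in\mathcal D$.*

*Proof.* Put $\varphi=e^{-\gamma\Phi}$. Let $A$, $A_t$ and $B$ be the sums of $\varphi a$ over $\mathcal D$, over its time-$t$ slice, and over its noninterior points, respectively. Let $Z$ be the sum of $\varphi h$ over interior points with $t\le T-1$.

Shifting a summation range by a bounded step changes the sum by $O(B)$, apart from terms at the final times, which we retain. Taylor's theorem gives
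$$\frac{\varphi(t\mp1,j)}{\varphi(t,j)}=1\pm\gamma\partial_t\Phi+O(\gamma^3),\qquad\frac{\varphi(t,j-\mathbf1)+\varphi(t,j+\mathbf1)}{2\varphi(t,j)}=1+\frac{\gamma^2\xi^2}2+O(\gamma^3).$$
Multiply (C1) by $\varphi$ and sum over interior points with $t\le T-1$. This gives
$$\tfrac32A_T+\tfrac12A_{T-1}+\sum_{\mathcal D}\varphi a\big(2\gamma\partial_t\Phi-\tfrac12\gamma^2\xi^2\big)+Z=O(\gamma^3A+\gamma^2A_T+B).$$
Doing the same with (C3), for $t\le T-3$, gives
$$(1+2\varepsilon)Z\ge\gamma^2\sum_{\mathcal D}\varphi a\,\xi-O\big((\varepsilon+\gamma)\gamma^2A+\gamma^2A_T+B\big).$$
Combine these relations with (C4):
$$\big(\tfrac32-O(\gamma^2)\big)A_T+\gamma^2\big(\tfrac\delta4-O(\varepsilon+\gamma)\big)A\le O(B).$$
The implied constants are absolute. Choose first $\varepsilon$ and then $\eta$ small. We obtain $A_T=O(B)=O(K_0|\mathcal D|)$. ∎

Below we use the function $r_N(y)=(y+\sqrt{y^2+N})/2$. It satisfies
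$$y_+\le r_N(y)\le y_++\sqrt N/2,\qquad0<r_N'<1,\qquad0<r_N''\le N^{-1/2}.$$
The constants $K$ may depend on the fixed parameters, including $\eta$. We may always assume that $N$ is large, since bounded cases are absorbed into $K$.

### 3. One cut and the proof of Theorem 3

**Proposition 1.** *Let $0<\delta\le1/4$, let $\eta$ be sufficiently small, and put $\kappa=\gamma\delta/16$. For every input and every integer $0\le R\le\min\{x,n-x,\kappa t\}$,*
$$\langle F_{[1,x]}(\rho_t)\rangle\le Ke^{\gamma[x-(1-2\delta)R]}.$$

*Proof.* Since the input is arbitrary, it suffices to consider the last $T=\lfloor R/\kappa\rfloor$ layers. Take $\mathcal D=\{0,\dots,T\}\times[x-R,x+R]$. With $y=j-x+R$, put
$$\Phi=x-R+\delta y+(2-2\delta)\,r_R(y-\kappa t).$$
Then $\delta\le\xi\le2-\delta$, so $\xi^2/2-\xi\le-\delta/2$. Also $2\partial_t\Phi\ge-4\kappa$. Thus (C4) holds.

A noninterior point has $t\le1$, $y=0$, or $y=2R$. In each case $\Phi\ge j-2\kappa$, while $a_t(j)\le e^{\gamma j}$. Finally,
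$$\Phi(T,x)\le x-(1-\delta)R+O(\sqrt R).$$
Apply Lemma 6 and absorb the subexponential factors. ∎

Taking $\delta=1/4$ proves Theorem 3. Fix the resulting constants $\eta_1$ and $\kappa_1$. For $\eta\le\eta_1$, we have $\mathrm{Tr}\,\varrho^{1+\eta}\le(\mathrm{Tr}\,\varrho^{1+\eta_1})^{\eta/\eta_1}$. Jensen's inequality then gives, at time $t$,
$$\langle\mathrm{Tr}\,\varrho_{[1,x]}^{1+\eta}\rangle\le Ke^{-\gamma\min\{x,\,n-x,\,\kappa_1t\}/2}.\tag{C5}$$
The point of (C5) is that $\kappa_1$ does not depend on $\eta$.

### 4. Two cuts

Suppose that the input is a pure product state. The gates crossing a cut in the first $t$ layers, together with their causal past, act within distance $t$ of that cut. If $y-x\ge2t$, these regions are disjoint for the cuts $x$ and $y$. All other gates can be moved to the end, where they change none of the relevant spectra. Thus
$$\mathrm{Tr}\,\varrho_{(x,y]}^\alpha=\mathrm{Tr}\,\varrho_{[1,x]}^\alpha\;\mathrm{Tr}\,\varrho_{[1,y]}^\alpha\le\mathrm{Tr}\,\varrho_{[1,y]}^\alpha.\tag{C6}$$

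**Proposition 2.** *Fix $0<\delta\le\kappa_1/8$ and $\beta'>0$. Let $\eta$ be sufficiently small, and put $\kappa=\gamma\delta/16$ and $m=\lfloor\kappa T/2\rfloor$. For a pure product input and $\min\{o,n-o\}\ge\beta'T$,*
$$\langle F_{(o-m,\,o+m]}(\rho_T)\rangle\le Ke^{3\gamma\delta m}.$$

*Proof.* Put $L=\lfloor\beta'T/4\rfloor$ and $\ell=j_1+j_2$. Take
$$\mathcal D=\{(t,j):\ 0\le t\le T,\ \ 0\le\ell\le2t+8,\ \ j_1,j_2\le2L\},$$
$$\Phi=\delta\ell+(1-2\delta)\,r_T(\ell-\kappa t)+4\sum_{i=1}^2r_T(j_i-L+3\gamma t).$$
Write $\xi=\xi_0+\zeta$, where $\zeta$ comes from the last sum. Then $\xi_0\in[2\delta,2-2\delta]$ and $\zeta\in[0,8]$. Consequently,
$$\xi^2/2-\xi\le-\delta+5\zeta,\qquad2\partial_t\Phi\ge\gamma(-\delta/8+6\zeta).$$
This verifies (C4).

There are three kinds of noninterior points.

- If $t\le1$ or $\ell\le1$, then $a=O(1)$ and $\Phi\ge0$.
- If some $j_i=2L$, then $\Phi\ge4L\ge\ell$, while $a\le e^{\gamma\ell}$.
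- Otherwise, $2t\le\ell\le2t+8$. Both cuts are at distance at least $2L\ge t$ from the ends. Equations (C5) and (C6) give $a\le Ke^{\gamma(1-\kappa_1/4)\ell}$, while $\Phi\ge(1-2\delta)\ell\ge(1-\kappa_1/4)\ell$.

Lemma 6 therefore applies. If $\gamma\le\beta'/32$, the arguments of all three functions $r_T$ are nonpositive at $(T,m,m)$. So $\Phi(T,m,m)\le2\delta m+O(\sqrt T)$, which proves the claim. ∎

## Appendix D: Proofs of Theorems 1 and 2

By reflection we may assume that the support of $H$ is $(d,d+s]$.

**Lemma 7.** *There are absolute constants $K,c_1>0$ such that, for a circuit (1) with $T\le n$ layers and every Hermitian $O$,*
$$\langle\tau(HUOU^\dagger)^2\rangle\le K^se^{-c_1T}\,\tau(O^2).$$

*Proof.* We may assume that $\tau(O)=0$ and $\tau(O^2)=1$. Let $O_t$ be the evolved operator. Use one of two families $I_r=I(r\mathbf1)$, $0\le r\le R$. The first has $b=1$ and $R=n$. The second has $b=2$, $o=d$ and $R=d$. Put
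$$f_t(r)=\langle\|E_{I_r}O_t\|_2^2\rangle,$$
so that $f_t(0)=0$.

Equations (C1) and (C2) hold for this functional too, since slacks are nonnegative by orthogonality of Pauli strings. For the three axes of a frame, the pulled-back algebras are mutually orthogonal modulo the algebra of $I_{r-1}$. Hence
$$\langle\overline G_{r\mathbf 1}(O_t)\rangle\ge\tfrac13\big[f_t(r+1)-f_t(r-1)\big]\ge\tfrac13\big[f_t(r)-f_t(r-1)\big].$$

For $1<z\le2$, put $S_t=\sum_{r=1}^{R-1}z^{-r}f_t(r)$. The light cone gives $S_{t+1}\le zS_t+z^{1-R}$. Summing (C1) and using (C2), we find, for $t\ge2$,
$$\tfrac32S_{t+1}\le\tfrac12S_{t-1}+\lambda S_t+O(z^{-R}),\qquad\lambda=\frac{z+z^{-1}}2-\frac{1-z^{-1}}{180z^2}.$$
Fix $z$ close enough to $1$ that $\lambda<1$. Then $S_T\le K(e^{-cT}+z^{-R})$.

If $I_r$ contains the support of $H$, the quantity to be bounded is at most $f_T(r)$. The two families therefore give the bounds
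$$Kz^{s+d}(e^{-cT}+z^{-n})\qquad\text{and}\qquad Kz^s(e^{-cT}+z^{-d}).$$
These also hold trivially when the required $r$ is at least $R$. Use the first bound when $d$ is less than a small constant times $T$, and the second otherwise. ∎

**The last layers.** Let $T'\le\min\{D,n\}$, and let $\Lambda$ contain all qubits within distance $T'$ of the support of $H$. Suppose that
$$\langle F_\Lambda(\rho_{D-T'})\rangle\le Ke^{\gamma c_1T'/4}.\tag{D1}$$
The cost depends on $\rho_{D-T'}$ only through $E_\Lambda\rho_{D-T'}$. Split this operator as $O+O'$, where $O$ is the part with eigenvalues at most $M=e^{c_1T'/2}$. Then
$$\tau(O^2)\le M,\qquad\tau(O')\le\min\{1,M^{-\eta}F_\Lambda\}.$$
The last $T'$ layers are independent of $O$. Lemma 7 gives
$$\langle C^2\rangle\le2K^se^{-c_1T'/2}+2Ke^{-\eta c_1T'/4}.\tag{D2}$$

It remains to establish (D1) with $T'=\Omega(\min\{D,n\})$. We may assume that $\min\{D,n\}$ is large and that $s$ is at most a small constant times it. Otherwise the required bound follows from $C^2\le1$ after enlarging $K$.

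**Near an end.** Use Proposition 1 with $\delta=\min\{1/4,c_1\beta/32\}$, and put
$$x=\lfloor\min\{\kappa D,n\}/2\rfloor,\qquad T'=\lfloor\beta x/2\rfloor.$$
Taking $R=x$ gives
$$\langle F_{[1,x]}(\rho_{D-T'})\rangle\le Ke^{2\gamma\delta x}\le Ke^{\gamma c_1T'/4}.$$
If $d\le(1-\beta)x$, we may take $\Lambda=[1,x]$. This proves the cost bound for every input in this range. The choice $\beta=1/2$ and $d=0$ covers Theorem 1.

**In the bulk.** Suppose that $d>(1-\beta)x$. If $x=\lfloor\kappa D/2\rfloor$, then $d\ge\kappa D/8$. If $x=\lfloor n/2\rfloor$, then $d>(\frac12-\beta)n$. The hypothesis of Theorem 2 then forces $D\le n/\beta$, and so $d\ge n/8\ge\beta D/8$. In either case $d\ge\beta'D$ for a constant $\beta'>0$ depending only on $\beta$.

By convexity of $C^2$, it suffices to consider pure product inputs. Apply Proposition 2 with $o=d$ and $\delta=\min\{\kappa_1/8,c_1/200\}$, choosing $\eta$ and $\kappa$ anew. Take
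$$T'=\lfloor\kappa D/16\rfloor,\qquad T=D-T'.$$
Then $\Lambda=(o-m,o+m]$ contains the required qubits, and $3\delta m\le c_1T'/4$. So (D1) holds.

Equation (D2) proves the cost bounds in both theorems. The gradient bounds follow from (2), after adjusting $K$ and $c$. ∎

## Appendix E: Proof of Theorem 4

By convexity, take a pure product input. Since $d\ge D$, we may extend the chain by further qubits and independent Haar gates without changing $C$. Let the support of $H$ be $(o,o+s]$. Put $I_r=(o-r,o+r]$ and
$$f_t(r)=\langle\|E_{I_r}(\rho_t-1)\|_2^2\rangle.$$
Each layer crosses either both cuts of $I_r$ or neither. We consider those $(t,r)$ for which layer $t$ crosses them, together with the initial values at $t=0$.

For the pair of qubits at the left cut, let $e_L$ be the projection on operator space that depolarizes the outer qubit. Let $z_L$ depolarize both. Define $e_R,z_R$ similarly. As commuting orthogonal projections,
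$$e_Le_R\le z_Lz_R+(e_L-z_L)+z_L(e_R-z_R).$$
The projections $z_L,z_R$ commute with the gates. Each of the last two terms therefore involves only one random gate. A 2-design averages $e_L-z_L$ to $(1-z_L)/5$, and likewise on the right. Whatever the joint distribution of the gates,
$$f_t(r)\le\tfrac45f_{t-1}(r-1)+\tfrac15f_{t-1}(r+1),\qquad f_t(0)=0.\tag{E1}$$

For a single cut, the same calculation gives the usual recursion [12] for the mean purity:
$$P_t(x)=\tfrac25\big[P_{t-1}(x-1)+P_{t-1}(x+1)\big].$$
Thus $P_t(x)\le(4/5)^t$. The factorization (C6) holds for brickwork circuits as well, so $f_t(r)\le4^r(4/5)^t$ for $r\ge t$.

We claim that
$$f_t(r)\le2\,(7/2)^r(13/14)^t\qquad(0\le r\le t+1).$$
For $r=t$ and $r=t+1$, this follows from $16/5<13/4$. For smaller $r$, it follows by induction from (E1), since
$$\tfrac45\cdot\tfrac27+\tfrac15\cdot\tfrac72=\tfrac{13}{14}.$$
Choose $r\in\{s,s+1\}$ with the appropriate parity. If $s\le D$, then $\langle C^2\rangle\le f_D(r)$ proves the theorem. If $s>D$, the bound is trivial after enlarging $K$. ∎
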